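# Online Learning with Uncertain Feedback: Adversarial Outcomes Are Almost as Easy as Random Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with an uncertain feedback graph, the learner does not know the probabilities with which losses are revealed. In many applications these probabilities also depend on the outcome, so the observed losses form a sample with an unknown bias. This paper treats an arbitrary unknown feedback mechanism with finitely many experts, outcomes and signals. The main theorem states that every learner for i.i.d. outcomes has a counterpart for adversarial outcomes with the same regret *under every mechanism simultaneously*, up to a factor polylogarithmic in the horizon. One explicit quantity determines, up to the same kind of factor, the minimax regret of every class of mechanisms and every attainable trade-off within the class. Two consequences follow. If losses are missing at random, a single learner nearly matches the learner who is told the mechanism, however rare the observations are. Without that condition, one unknown parameter can raise the regret from $\sqrt T$ to $T^\beta$ for any rational $\beta\in(1/2,1]$.

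## 1 Introduction

A learner repeatedly chooses one of $K$ experts and competes with the best of them. A feedback graph specifies which losses each choice reveals (Mannor and Shamir, 2011; Alon et al., 2015). Ghari and Shen (2021) let each edge be present only with some probability, and distinguished the *informative* case, where the probabilities are given, from the *uninformative* case, where they are not. They obtained $\tilde O(\sqrt T)$ regret in both cases when the nominal graph has all self-loops and its probabilities are bounded below. Esposito et al. (2022) removed these restrictions. In both works the edges are independent of the losses.

That independence often fails. In the clothing-store example of Ghari and Shen, a customer reveals a preference for a second brand only after accepting an offer on the first. Similarly, a dissatisfied user may be less likely to answer a survey. When the dependence is known, the problem is a partial monitoring game. Finite games have regret $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Lattimore (2022) showed that, for a known mechanism, i.i.d. outcomes attain the upper exponent of the regret.

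When the dependence is unknown, the learner must identify a fixed mechanism while an adversary changes the data passing through it. Mahrooghi et al. (2024) study stochastic bandits with missing outcomes. Problems with a fixed unknown part and an adversarial part are called *hybrid*. Following Foster et al. (2022), Liu, Wei and Zimmert (2025) and Chen and Rakhlin (2025) bound their worst-case complexity through decision-estimation coefficients. Section 4 shows that an upper bound of this kind can have the wrong exponent when losses are unobserved.

This paper characterizes the regret for every class of mechanisms and every horizon. The class need not be convex, and no identifiability or growth condition is imposed. The characterization also allows a different regret target for each mechanism, so it determines what knowing the mechanism is worth. The main step (Theorem 3) shows that if an adversary forces large regret, then averaging the learner's beliefs over a suitable random set of rounds produces a hard i.i.d. problem.

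The results are information-theoretic. The learners come from the minimax theorem and are not claimed to be efficient. In the general theorem, the power of the logarithm grows linearly with $K$. For losses missing at random, that power is two.

## 2 Problem Statement

Let $K\ge2$ and let the horizon $T\ge2$ be known. The following is assumed throughout.

**(a1)** The outcome set $\mathcal Y$ and the signal set $\Sigma$ are finite, and the loss function $\ell:[K]\times\mathcal Y\to[0,1]$ is known.

A *feedback model* $\theta$ assigns a distribution $\theta(\cdot\mid i,y)$ on $\Sigma$ to each expert $i$ and outcome $y$. One model is fixed for the whole game. At time $t$, an adversary chooses $y_t$, possibly using the past, while the learner chooses $I_t$. The learner incurs $\ell(I_t,y_t)$ and observes only $\sigma_t\sim\theta(\cdot\mid I_t,y_t)$. For a feedback graph, $\sigma_t$ lists the revealed experts and their losses, and $\theta$ consists of edge probabilities $p_{ij}(y)$.

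The regret of a learner $\mathsf L$ under $\theta$ is
$$R_T(\mathsf L,\theta)=\sup_{\text{adversary}}\ \max_{a\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell(I_t,y_t)-\ell(a,y_t)\big).$$
Restricting the supremum to i.i.d. outcomes defines $R_T^{\rm iid}(\mathsf L,\theta)$.

Two cases are considered.

i) In the *informative* case $\theta$ is known, and the optimal regret is $R_T^*(\theta)=\inf_{\mathsf L}R_T(\mathsf L,\theta)$.

ii) In the *uninformative* case the learner knows only a class $\Theta\ni\theta$. Given a *budget* $B:\Theta\to[1,\infty)$, let
$$\rho_T(\Theta,B)=\inf_{\mathsf L}\ \sup_{\theta\in\Theta}\ \frac{R_T(\mathsf L,\theta)}{B(\theta)}.$$

For $B\equiv1$ this is the minimax regret. For $B=\max\{1,R_T^*\}$ it is the price of not knowing the model. A budget that is small at one nominal model expresses a trade-off between trusting that model and being robust to the others.

## 3 Online Learning with Informative Feedback Models

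This section introduces the quantity that governs the regret and settles the case of a known model, or of a short list of models.

An *environment* is a pair $z=(\theta,x)$, where $x$ is a distribution on $\mathcal Y$. Its mean losses, gaps and signal laws are
$$\ell_i(x)=\sum_yx(y)\ell(i,y),\qquad g_i(x)=\ell_i(x)-\min_a\ell_a(x),\qquad s_i(z)=\sum_yx(y)\,\theta(\cdot\mid i,y).$$
Let $D(s,s')=1-\sum_\sigma\sqrt{s(\sigma)s'(\sigma)}\in[0,1]$ be the squared Hellinger distance. It is jointly convex and subadditive over products, and $\sqrt D$ is a metric.

For a tuple $\mathbf z=(z_1,\dots,z_K)$ with $z_i=(\theta_i,x_i)$, put $D_i(\mathbf z)=\max_{j,k}D(s_i(z_j),s_i(z_k))$. Define
$$\Psi_T(\Theta,B)=\sup_{\mathbf z:\ \theta_1,\dots,\theta_K\in\Theta}\ \ \min_{i\in[K]}\ \frac{g_i(x_i)}{B(\theta_i)\,\big(D_i(\mathbf z)+1/T\big)}.\tag{1}$$
Here $z_i$ is an environment in which expert $i$ is a poor choice. That expert must be chosen about $1/D_i$ times before its signals separate the environments. Thus (1) measures the cheapest way to resolve, or to endure, the worst ambiguity. It is a modulus of continuity in the spirit of Donoho and Liu (1991).

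**Theorem 1.** *For every $\Theta$, $B$ and learner $\mathsf L$,*
$$\sup_{\theta\in\Theta}\frac{R_T^{\rm iid}(\mathsf L,\theta)}{B(\theta)}\ \ge\ \frac{\Psi_T(\Theta,B)}{32K^3}.$$

The proof is in Appendix A.

The upper bounds use minimax duality, as in Lattimore and Szepesvári (2019). Let $\Theta$ be finite, and put
$$N=K|\Theta|,\qquad \Lambda=\log_2(NT)+3.$$
Consider the finite zero-sum game in which the opponent picks a model $\theta^*$, a comparator $a^*$ and a deterministic adversary. The payoff is the expected regret against $a^*$ divided by $B(\theta^*)$. By von Neumann's theorem, it suffices to bound the expected payoff when these choices are drawn from a known prior.

As in Liu, Wei and Zimmert (2025), a *hypothesis* is a pair $h=(\theta_h,a_h)$. The true one is $h^*=(\theta^*,a^*)$. Let $\mathcal F_t$ be the history before time $t$, let $\pi_t$ be the law of $I_t$ given $\mathcal F_t$, and let $p_t(h)=\Pr(h^*=h\mid\mathcal F_t)$. When $p_t(h)>0$, let $x_{t,h}$ be the law of $y_t$ given $\mathcal F_t$ and $h^*=h$. Set $z_{t,h}=(\theta_h,x_{t,h})$ and
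$$\bar s_{t,i}=\sum_hp_t(h)s_i(z_{t,h}),\qquad e_{t,h,i}=D\big(s_i(z_{t,h}),\bar s_{t,i}\big),\qquad r_{t,h,i}=\frac{\ell_i(x_{t,h})-\ell_{a_h}(x_{t,h})}{B(\theta_h)}.$$
The numbers $r_{t,h,i}$ lie in $[-1,1]$ and can be negative. The sets of *plausible* hypotheses,
$$H_t=\Big\{h:\ \min_{u\le t}p_u(h)\ge\frac1{NT},\ \ \sum_{u<t}\pi_u\cdot e_{u,h}\le\ln(NT)\Big\},\tag{2}$$
decrease with $t$.

**Theorem 2.** *For finite $\Theta$, $\ \rho_T(\Theta,B)\le5N\Lambda\,\Psi_T(\Theta,B)+2$.*

The proof is in Appendix B. It adds up information over hypotheses without weighting them, an idea taken from the logarithmic-barrier analysis of Lattimore (2022). Write $\psi(\theta)=\Psi_T(\{\theta\},1)$. Theorems 1 and 2 give the following.

**Corollary 2.1.** *For every model,*
$$\frac{\psi(\theta)}{32K^3}\le R_T^*(\theta)\le5K\big(\log_2(KT)+3\big)\psi(\theta)+2.$$

## 4 Online Learning with Uninformative Feedback Models

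Unknown probabilities range over a continuum. Discretizing them gives polynomially many models in $T$, and Theorem 2 is then vacuous. The factor $N$ must be replaced by a power of $\log N$. Two approaches are developed: one for all classes, and a sharper one for losses missing at random.

### 4.1 Averaging-based Approach

Split the posterior regret of expert $i$ into its positive and negative parts:
$$P_{t,i}=\sum_{h\in H_t}p_t(h)\,r^+_{t,h,i},\qquad Q_{t,i}=\sum_{h\in H_t}p_t(h)\,r^-_{t,h,i}.\tag{3}$$

> **Algorithm 1** (response to a prior)
>
> For $t=1,\dots,T$:
>
> 1. Compute $P_{t,i}$ and $Q_{t,i}$ by (3).
> 2. If $P_{t,i}-Q_{t,i}\le1/T$ for some $i$, choose such an expert.
> 3. Otherwise, round each $P_{t,i}$ up to a power of two, $\gamma_{t,i}$, and draw $I_t$ with $\pi_{t,i}\propto1/\gamma_{t,i}$.
> 4. Observe $\sigma_t$ and update the posterior and the set (2).

Step 3 is a form of inverse-gap weighting (Abe and Long, 1999). It spends about the same amount on every expert, without comparing how informative they are. The analysis likewise makes no comparison of regret and information within a single round.

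**Theorem 3.** *For every finite class $\Theta$ and every budget $B$,*
$$\rho_T(\Theta,B)\le5\Lambda\,(8K\Lambda^2)^{2K}\,\Psi_T(\Theta,B)+3.$$

The proof is in Appendix C. The bound does not depend on $|\mathcal Y|$ or $|\Sigma|$. The proofs of Theorems 1–3 never compare losses under different models, so they also apply when the loss function is part of the unknown model.

In the next two corollaries, proved in Appendix D, $C$ depends only on $K$, $|\mathcal Y|$ and $|\Sigma|$.

**Corollary 3.1.** *For every class $\Theta$, finite or not, and every budget $B$,*
$$\frac{\Psi_T(\Theta,B)}{32K^3}\le\rho_T(\Theta,B)\le C(\ln T)^{4K+1}\,\Psi_T(\Theta,B)+7.$$

**Corollary 3.2.** *For every learner $\mathsf L$ there is a learner $\mathsf L'$ such that, for all feedback models $\theta$ at once,*
$$R_T(\mathsf L',\theta)\le C(\ln T)^{4K+1}\big(R_T^{\rm iid}(\mathsf L,\theta)+1\big).$$

For example, $\mathsf L$ may estimate the mechanism from an initial sample and then commit to an expert. An adversary easily defeats such a learner. Its guarantees are nevertheless attainable against every adversary, up to the stated factor.

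### 4.2 Ignorability-based Approach

The following condition is the factorization behind Rubin's (1976) notion of ignorable missingness.

**(a2)** There are nonnegative functions $\kappa$ and $w_\theta$ such that $\theta(\sigma\mid i,y)=\kappa(i,\sigma,y)\,w_\theta(i,\sigma)$ for all $\theta\in\Theta$.

In a feedback graph, losses are *missing at random* if the probability of revealing exactly the set $S$ depends on the outcome only through the losses in $S$. The class of all such models satisfies (a2), with $\kappa$ indicating that the losses listed in $\sigma$ agree with $y$. This class contains all models with outcome-independent edges. It also contains the clothing-store example, where the chosen loss is observed and determines the other edges.

Under (a2), changing the model cannot conceal a change in the outcome distribution.

**Lemma 4.** *Under (a2), for all $\theta,\theta'\in\Theta$, all $x,x'$ and all $i$,*
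$$D\big(s_i(\theta,x),s_i(\theta,x')\big)\le8\,D\big(s_i(\theta,x),s_i(\theta',x')\big).$$

**Theorem 5.** *If $\Theta$ is finite and satisfies (a2), one learner $\mathsf L$ satisfies, for every $\theta\in\Theta$,*
$$R_T(\mathsf L,\theta)\le2050K^2\Lambda^2\psi(\theta)+2\le O(K^5\Lambda^2)\,R_T^*(\theta)+2.$$
*For an arbitrary class satisfying (a2), one learner has $R_T(\mathsf L,\theta)\le C(\ln T)^2(R^*_T(\theta)+1)$ for every $\theta\in\Theta$, where $C$ is polynomial in $K$, $|\mathcal Y|$ and $|\Sigma|$.*

Both proofs are in Appendix E. The learner needs neither a nominal graph nor a lower bound on the edge probabilities.

**Comparison with Liu, Wei and Zimmert (2025).** Applied to the hypotheses above, their regret bound is $\inf_{\eta>0}\{\eta^{-1}\ln N+T\,\mathrm{dec}_\eta\}$, where
$$\mathrm{dec}_\eta\ \ge\ \sup_{\bar z}\min_\pi\sup_{z=(\theta,x)}\sum_i\pi_i\Big(g_i(x)-\eta^{-1}\mathrm{KL}\big(s_i(z),s_i(\bar z)\big)\Big).$$
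This can be polynomially loose. Consider the *four-expert game* with $y=\pm1$, in which experts 1 and 2 lose $(1-y)/2$ and $(1+y)/2$, and experts 3 and 4 always lose 1. Every expert has just two outgoing edges, to experts 3 and 4, independent given $y$. The signal is therefore a pair of bits. If $u$ is the mean of $y$, then $g_1=u^-$ and $g_2=u^+$.

Let the two edge probabilities be $(\frac12+\frac y4,\frac12)$ in one model and $(\frac12,\frac12+\frac{y+1}8)$ in another. Environments with means $u>0>u'$ are at distance $D=\Omega(u^2)$, whichever models they use. Hence $\Psi_T=O(\sqrt T)$ and the minimax regret is $\tilde O(\sqrt T)$.

Now let $\bar z$ be the first model with $u=\delta$. Taking $z=\bar z$ gives at least $\delta(1-\pi_1)$. Taking the second model with $u=-1$ gives at least $\pi_1-O(\delta^2/\eta)$. With $\delta$ a small multiple of $\min\{1,\sqrt\eta\}$, it follows that $\mathrm{dec}_\eta\ge\delta/2$. Their bound is therefore $\Omega(T^{2/3})$.

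## 5 Attainable Regret Rates

A class is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities. Examples include finite lists of models and graphs whose edge probabilities lie in given intervals.

**Theorem 6.** *Let $\Theta$ be nonempty, compact and semialgebraic, and suppose that no expert is optimal for all outcomes.*

1. *The minimax regret is $T^\beta$ up to polylogarithmic factors, for a rational $\beta\in[1/2,1]$.*
2. *The exponent is $1$ if and only if some $K$ environments have identical signal laws for every expert but no common optimal expert.*
3. *Every rational $\beta\in[1/2,1]$ occurs in the four-expert game with one unknown parameter, even though $\sup_\theta R_T^*(\theta)=O(\sqrt T)$.*

The proof is in Appendix F. Thus the four-rate classification of finite games does not survive uncertainty about the feedback, and (a2) cannot be dropped from Theorem 5. Lattimore (2022) obtained all exponents in $[1/2,1]$ using infinitely many outcomes; here there are two. Rational regret exponents also arise in adaptive control (Z. Liu, 2026).

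## 6 Conclusion

With finitely many experts, outcomes and signals, the quantity (1) determines the attainable regret guarantees under any uncertainty about the feedback, up to logarithmic factors. These guarantees are the same for adversarial and i.i.d. outcomes. Not knowing the mechanism costs at most a squared logarithm in the horizon when losses are missing at random, and can cost a power of the horizon otherwise. It remains open whether the factor in Theorem 3 can be made polynomial in $K$ and $\Lambda$, and whether the learners can be made efficient.

## A Proof of Theorem 1

Fix a tuple $\mathbf z$, write $D_i=D_i(\mathbf z)$, and let
$$n_i=\Big\lceil\frac1{8K^2(D_i+1/T)}\Big\rceil.$$
Since $\sum_i(n_i-1)<T$, some expert $i$ is chosen $n_i$ times within the horizon. Let $W$ be the first expert to reach its count.

In the i.i.d. environment $z_j$, the successive signals of expert $i$ may be drawn in advance, independently, from $s_i(z_j)$. Then $W$ is a function of the learner's randomness and of the first $n_i-1$ signals of each expert $i$. Let $\mathbb P_j$ be the law of these data. By subadditivity,
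$$D(\mathbb P_1,\mathbb P_j)\le\sum_i(n_i-1)D_i\le\frac1{8K}.$$
Choose $j$ with $\mathbb P_1(W=j)\ge1/K$. The triangle inequality in $L^2$ gives
$$\sqrt{\mathbb P_j(W=j)}\ge\sqrt{\mathbb P_1(W=j)}-\sqrt{2D(\mathbb P_1,\mathbb P_j)}\ge\frac1{2\sqrt K}.$$
The regret in $z_j$ is the expected sum of the gaps of the chosen experts. It is therefore at least
$$\frac{g_j(x_j)\,n_j}{4K}\ge\frac{g_j(x_j)}{32K^3(D_j+1/T)}.$$
Divide by $B(\theta_j)$ and take the supremum over tuples. ∎

## B Proof of Theorem 2

Write $\Psi=\Psi_T(\Theta,B)$ and $p_t^*(h)=\max_{t\le u\le T}p_u(h)$.

**Lemma 7.** *The following hold for every prior and every learner.*

1. *If $p_t(h)>0$, then $\mathbb E\big[\exp\big(\sum_{u=t}^T\pi_u\cdot e_{u,h}\big)\mid\mathcal F_t,h^*=h\big]\le p_t(h)^{-1/2}$.*
2. *$\Pr(h^*\notin H_T)\le2/T$.*
3. *If $h\in H_t$, then $\sum_{u\le t}\pi_u\cdot e_{u,h}\le\Lambda$ and $\mathbb E[p_t^*(h)\mid\mathcal F_t]\le\Lambda p_t(h)$.*

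*Proof.* (1) Bayes' rule gives
$$p_{u+1}(h)=p_u(h)\,\frac{s_{I_u}(z_{u,h})(\sigma_u)}{\bar s_{u,I_u}(\sigma_u)}.$$
Consequently,
$$\mathbb E\Big[\sqrt{p_u(h)/p_{u+1}(h)}\ \Big|\ \mathcal F_u,h^*=h\Big]=1-\pi_u\cdot e_{u,h}\le e^{-\pi_u\cdot e_{u,h}}.$$
Given $h^*=h$, the process $p_u(h)^{-1/2}\exp(\sum_{t\le v<u}\pi_v\cdot e_{v,h})$ is thus a supermartingale. The claim follows because $p_{T+1}(h)\le1$.

(2) By part 1, $\mathbb E\exp(\sum_u\pi_u\cdot e_{u,h^*})\le\sum_h\sqrt{p_1(h)}\le\sqrt N$. By Markov's inequality, $h^*$ violates the second condition in (2) with probability at most $1/T$. Let $\tau_h$ be the first time that $p_u(h)<1/(NT)$. The first condition fails for $h^*$ with probability $\sum_h\mathbb E[p_{\tau_h}(h);\tau_h\le T]\le1/T$.

(3) The first bound follows from (2) and $e_{t,h,i}\le1$. For the second, $p_u(h)$ is a martingale, so Doob's inequality gives $\Pr(p_t^*(h)\ge v\mid\mathcal F_t)\le\min\{1,p_t(h)/v\}$. Integrating over $v\in[0,1]$ gives $p_t(h)(1+\ln(1/p_t(h)))\le\Lambda p_t(h)$. ∎

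By part 2, the expected payoff is at most
$$2+\mathbb E\sum_{t=1}^T\sum_i\pi_{t,i}\sum_{h\in H_t}p_t(h)\,r_{t,h,i}.\tag{4}$$

If $H_t$ is empty, play arbitrarily. Otherwise, for each $i$ let $h_i\in H_t$ maximize $r_{t,h,i}$, and apply (1) to the tuple $(z_{t,h_i})_i$. By the triangle inequality, its $D_i$ is at most $4\sum_{h\in H_t}e_{t,h,i}$. Hence some expert $i$ satisfies
$$\max_{h\in H_t}r_{t,h,i}\le\Psi\Big(4\sum_{h\in H_t}e_{t,h,i}+\frac1T\Big).$$
Choose that expert. By Lemma 7(3), $\sum_t\sum_{h\in H_t}e_{t,h,I_t}\le N\Lambda$. So (4) is at most $2+(4N\Lambda+1)\Psi$. ∎

## C Proof of Theorem 3

Run Algorithm 1. The rounds handled by its step 2 contribute at most 1 to (4). In every other round,
$$P_{t,i}>1/T\quad\text{and}\quad Q_{t,i}<P_{t,i}\le\gamma_{t,i}<2P_{t,i}\qquad\text{for all }i.\tag{5}$$

**Step 1: Types of rounds.** Let $J=\lceil\log_2(2T)\rceil$, so that $J+1\le\Lambda$. Values of $r^+$ below $2^{-J}$ contribute less than half of $P_{t,i}$. Therefore
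$$\frac{\gamma_{t,i}}4\le\sum_{j=0}^J2\cdot2^{-j}\,p_t\{h\in H_t:r_{t,h,i}\ge2^{-j}\}.$$
So some level $\lambda_{t,i}\in\{1,\frac12,\dots,2^{-J}\}$ satisfies
$$\lambda_{t,i}\ p_t\{h\in H_t:r_{t,h,i}\ge\lambda_{t,i}\}\ge\frac{\gamma_{t,i}}{8\Lambda}.\tag{6}$$
Take the largest such level. The *type* of the round is $(\gamma_{t,i},\lambda_{t,i})_{i\in[K]}$. It is $\mathcal F_t$-measurable, and there are at most $\Lambda^{2K}$ types.

Fix a type $(\gamma_i,\lambda_i)_i$, and let $\mathcal T$ be the random set of rounds of that type. In these rounds the learner uses the fixed distribution $\pi_i=c/\gamma_i$, where $c=(\sum_i1/\gamma_i)^{-1}$. Each such round contributes at most $\sum_i\pi_iP_{t,i}\le Kc$ to (4). With $\Gamma=5\Lambda\Psi$, it therefore suffices to prove
$$Kc\,\mathbb E|\mathcal T|\le(8K\Lambda)^{2K}\,\Gamma.\tag{7}$$

**Step 2: Averaging over rounds.** The next lemma holds on every history. In particular, the set $S$ may be chosen with hindsight.

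**Lemma 8.** *Let $S\subseteq\mathcal T$ have largest element $\tau$, and let $h_1,\dots,h_K\in H_\tau$. Then for some $i$,*
$$\sum_{t\in S}r_{t,h_i,i}\le\Gamma/\pi_i.$$

*Proof.* Put $x_i=|S|^{-1}\sum_{t\in S}x_{t,h_i}$ and $z_i=(\theta_{h_i},x_i)$. Joint convexity and Lemma 7(3) give, for all $i$ and $j$,
$$D\Big(s_j(z_i),\ \frac1{|S|}\sum_{t\in S}\bar s_{t,j}\Big)\le\frac1{|S|}\sum_{t\in S}e_{t,h_i,j}\le\frac{\Lambda}{\pi_j|S|}.$$
The second argument of $D$ does not depend on $i$. By the triangle inequality and $\pi_j|S|\le T$,
$$D_j(\mathbf z)+\frac1T\le\frac{5\Lambda}{\pi_j|S|}.$$
By (1), some $i$ has $g_i(x_i)/B(\theta_{h_i})\le\Gamma/(\pi_i|S|)$. By linearity of the losses, the left side is at least $|S|^{-1}\sum_{t\in S}r_{t,h_i,i}$. ∎

Two obstacles prevent a direct use of Lemma 8. Negative terms may cancel positive ones, and the hypotheses responsible for the regret may cease to be plausible at different times. A random selection of hypotheses deals with both.

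**Step 3: Selecting good rounds.** For the analysis only, let $U_{i,h}$ be independent uniform variables on $[0,1]$, independent of the whole game. Put
$$m_i=\frac{\lambda_i}{4K^2\Lambda\gamma_i}.$$
Call $t\in\mathcal T$ *good* if both of the following hold for every $i$.

- **(G1)** Some $h\in H_t$ has $r_{t,h,i}\ge\lambda_i$ and $U_{i,h}\le m_ip_t(h)$.
- **(G2)** $\displaystyle\sum_{h\in H_t}r^-_{t,h,i}\,\mathbf 1\{U_{i,h}\le m_ip_t^*(h)\}\le\frac{\lambda_i}{2K}$.

The future maximum $p_t^*$ makes (G2) cover every hypothesis that (G1) may select at a later time.

Condition on $\mathcal F_t$, with $t\in\mathcal T$. By (6), condition (G1) holds for a given $i$ with probability at least
$$1-\exp\Big(-\frac1{32K^2\Lambda^2}\Big)\ge(8K\Lambda)^{-2}.$$
These $K$ events are independent. They involve only the variables $U_{i,h}$ with $r_{t,h,i}>0$. The sums in (G2) involve only the variables with $r_{t,h,i}<0$ and the future of the game. Hence the sums are jointly independent of the events (G1).

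By Lemma 7(3) and (5), the $i$-th sum has conditional mean at most $m_i\Lambda Q_{t,i}\le\lambda_i/(4K^2)$. Markov's inequality and a union bound show that (G2) holds for all $i$ with probability at least $1/2$. The set $G$ of good rounds therefore satisfies
$$\mathbb E|G|\ge\tfrac12(8K\Lambda)^{-2K}\,\mathbb E|\mathcal T|.\tag{8}$$

**Step 4: Counting good rounds.** For each $\tau\in G$, take hypotheses $h_1,\dots,h_K$ supplied by (G1). Apply Lemma 8 to $S=G\cap[1,\tau]$. It returns an index $i$; *charge* round $\tau$ to the pair $(i,h_i)$.

Suppose $(i,h)$ receives $n_{i,h}\ge1$ charges, the last at time $\tau$. Each charged round has $r_{t,h,i}\ge\lambda_i$. Hence
$$n_{i,h}\lambda_i\le\sum_{t\in G,\,t\le\tau}r^+_{t,h,i}\le\frac\Gamma{\pi_i}+\sum_{t\in G,\,t\le\tau}r^-_{t,h,i}.\tag{9}$$
For every $t\le\tau$, one has $h\in H_t$ and $U_{i,h}\le m_ip_\tau(h)\le m_ip_t^*(h)$. Thus every term $r^-_{t,h,i}$ in (9) is counted in (G2) for round $t$.

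Let $N_i$ be the number of hypotheses $h$ for which $(i,h)$ is charged. Summing (9) over them and using (G2) gives
$$\sum_hn_{i,h}\le\frac{N_i\Gamma}{\pi_i\lambda_i}+\frac{|G|}{2K}.$$
Every good round is charged exactly once. Summing over $i$ and rearranging gives
$$|G|\le2\Gamma\sum_i\frac{N_i}{\pi_i\lambda_i}.$$
If $(i,h)$ is charged, then $h\in H_1$ and $U_{i,h}\le m_ip_1^*(h)$. Lemma 7(3) therefore gives $\mathbb EN_i\le m_i\Lambda=\lambda_i/(4K^2\gamma_i)$. Since $\pi_i\gamma_i=c$,
$$\mathbb E|G|\le\frac{\Gamma}{2Kc}.$$
Together with (8), this proves (7). Summing (7) over the types bounds (4) by $3+\Lambda^{2K}(8K\Lambda)^{2K}\Gamma$, as claimed. ∎

## D Proof of Corollaries 3.1 and 3.2

The lower bound in Corollary 3.1 is Theorem 1. For the upper bound, partition $\Theta$ into at most $(|\Sigma|T^2)^{K|\mathcal Y||\Sigma|}$ cells, within each of which every entry $\theta(\sigma\mid i,y)$ varies by at most $1/(|\Sigma|T^2)$.

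For $\theta,\theta'$ in one cell, the two games can be coupled so that they differ with probability at most $1/(2T)$. The realized regret lies in $[-T,T]$, so every learner satisfies
$$|R_T(\mathsf L,\theta)-R_T(\mathsf L,\theta')|\le1.\tag{10}$$
From each cell choose a representative whose budget is at most twice the infimum of $B$ on the cell. Let $\Theta'$ be the set of representatives. By (10), an optimal learner for $\Theta'$ has ratio at most $2\rho_T(\Theta',B)+1$ on $\Theta$. Moreover, $\Psi_T(\Theta',B)\le\Psi_T(\Theta,B)$, and for $\Theta'$,
$$\Lambda=O\big(K|\mathcal Y||\Sigma|\ln(|\Sigma|T)\big).\tag{11}$$
Theorem 3 now gives Corollary 3.1.

For Corollary 3.2, let $\Theta$ be the set of all models and $B(\theta)=R^{\rm iid}_T(\mathsf L,\theta)+1$. Theorem 1 gives $\Psi_T(\Theta,B)\le32K^3$. The learner just constructed is the required $\mathsf L'$. ∎

## E Proof of Lemma 4 and Theorem 5

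*Proof of Lemma 4.* Let $\chi(s,s')=\sum_\sigma(s-s')^2/(s+s')$, with $0/0=0$. Then $\chi/4\le D\le\chi/2$.

Put $\alpha(\sigma)=\sum_yx(y)\kappa(i,\sigma,y)$ and $w=w_\theta(i,\cdot)$. Define $\alpha'$ and $w'$ in the same way from $x'$ and $\theta'$. All of $w\alpha$, $w\alpha'$, $w'\alpha$ and $w'\alpha'$ are probability vectors. Hence
$$\sum_\sigma(w-w')(\alpha-\alpha')=0.$$
Square the identity
$$2(w\alpha-w'\alpha')=(w+w')(\alpha-\alpha')+(w-w')(\alpha+\alpha'),$$
divide by $(w+w')(\alpha+\alpha')$, and sum over the signals for which this product is positive. The cross terms sum to zero, since they vanish on the omitted signals. Therefore
$$\chi(w\alpha,w'\alpha')\ge\sum_\sigma\frac{(w\alpha-w'\alpha')^2}{(w+w')(\alpha+\alpha')}\ge\frac14\sum_\sigma\frac{w(\alpha-\alpha')^2}{\alpha+\alpha'}=\frac14\chi(w\alpha,w\alpha').$$
Converting back to $D$ proves the lemma. ∎

*Proof of Theorem 5.* Apply the minimax theorem with payoff equal to the regret minus $2050K^2\Lambda^2\psi(\theta^*)$. It suffices to bound its expectation by 2 under each prior. Use the notation of Section 3 with $B\equiv1$.

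Let $q_t(a)=\Pr(a^*=a\mid\mathcal F_t)$. Call $a$ *active* at time $t$ if $q_u(a)\ge1/(KT)$ for all $u\le t$. Let $\mu_t$ be the posterior mass of the active comparators. As in Lemma 7(2), $\mathbb E(1-\mu_t)\le1/T$.

For active $a$, let $\bar x_{t,a}$ and $\bar e_{t,a,i}$ be the means of $x_{t,h^*}$ and $e_{t,h^*,i}$ given $\mathcal F_t$ and $a^*=a$. For inactive $a$, put $\bar e_{t,a,i}=0$. Write $\varepsilon_{t,i}=\sum_a\bar e_{t,a,i}$ and $\psi_t=\mathbb E[\psi(\theta^*)\mid\mathcal F_t]$.

**Choice of expert.** If $\mu_t=0$, play arbitrarily. Otherwise, apply Markov's inequality to the posterior conditioned on an active comparator. It yields a hypothesis $h_0$, with model $\theta_0$, such that
$$\psi(\theta_0)\le2\psi_t/\mu_t,\qquad e_{t,h_0,i}\le3K\varepsilon_{t,i}\quad\text{for all }i,$$
because the failure probabilities add up to at most $1/2+1/3$. Convexity, Lemma 4 and the triangle inequality give, for active $a$,
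$$D\big(s_i(z_{t,h_0}),s_i(\theta_0,\bar x_{t,a})\big)\le16(e_{t,h_0,i}+\bar e_{t,a,i})\le64K\varepsilon_{t,i}.$$
For each $i$, take an active $a$ that maximizes $g_i(\bar x_{t,a})$. Apply (1) to the resulting environments $(\theta_0,\bar x_{t,a})$. Some expert $i$ then satisfies
$$g_i(\bar x_{t,a})\le\psi(\theta_0)\big(256K\varepsilon_{t,i}+1/T\big)\qquad\text{for all active }a.$$
Choose this expert. The conditional regret in the round is at most $1-\mu_t+2\psi_t(256K\varepsilon_{t,I_t}+1/T)$. Since $I_t$ is $\mathcal F_t$-measurable, the total expected regret is at most
$$1+2\,\mathbb E\Big[\psi(\theta^*)\Big(1+256K\sum_aV_a\Big)\Big],\qquad V_a=\sum_t\bar e_{t,a,I_t}.\tag{12}$$

**Tail of $V_a$.** If $a$ is active at time $t$, then Lemma 7(1), Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E\Big[\sum_{u\ge t}\bar e_{u,a,I_u}\ \Big|\ \mathcal F_t,a^*=a\Big]\le\ln\sum_{h:a_h=a}\frac{\sqrt{p_t(h)}}{q_t(a)}\le\ln\sqrt{\frac{|\Theta|}{q_t(a)}}\le\frac\Lambda2.$$
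If $a$ is inactive, the sum is zero. So, given $a^*=a$, the remaining sum from any stopping time exceeds $\Lambda$ with probability at most $1/2$. Each term is at most 1, and induction gives
$$\Pr\big(V_a>k(\Lambda+1),\ a^*=a\big)\le2^{-k}.$$
The event that the partial sum first exceeds $k(\Lambda+1)$ in round $t$ belongs to $\mathcal F_t$, and on it $q_t(a)\ge1/(KT)$. Hence
$$\Pr\big(V_a>k(\Lambda+1)\big)\le KT2^{-k}.$$

Take $k=\lceil3\Lambda\rceil$. Since $\Lambda\ge5$, one has $k(\Lambda+1)\le4\Lambda^2$. Since $\psi\le T$ and $V_a\le T$, the exceptional events contribute at most $512K^3T^32^{-k}\le1$ to (12). Thus (12) is at most $2+2050K^2\Lambda^2\,\mathbb E\psi(\theta^*)$.

The bound in terms of $R_T^*$ follows from Corollary 2.1. For an infinite class, apply it to one representative of each cell of Appendix D, and use (10) and (11). ∎

## F Proof of Theorem 6

Take $B\equiv1$. Two standard facts are used (Bochnak et al., 1998). A function defined by a first-order formula over semialgebraic sets is semialgebraic. An eventually positive semialgebraic function of one variable is asymptotic to $cT^\beta$, with $c>0$ and $\beta$ rational. By the first fact, (1) is semialgebraic in the real variable $T\ge2$.

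**Part 1.** Clearly $\Psi_T\le T$. For a lower bound, there is an interior point $x_0$ of the simplex such that no expert is optimal on a whole neighborhood of $x_0$. Otherwise $\min_i\ell_i$ would be locally affine on the interior, hence affine, and one expert would always be optimal.

The gaps are piecewise affine. So for each $i$ there is a direction $v_i$ with $g_i(x_0+\delta v_i)=\Omega(\delta)$ as $\delta\downarrow0$. Fix any model. Since $x_0$ is interior, each expert's signal laws at these points have a common support, and their distances $D$ are $O(\delta^2)$. Taking $\delta=T^{-1/2}$ gives $\Psi_T=\Omega(\sqrt T)$.

Thus $\Psi_T\sim cT^\beta$ for a rational $\beta\in[1/2,1]$, and Corollary 3.1 applies.

**Part 2.** If the stated environments exist, assign to each expert one in which it is suboptimal. This tuple has all $D_i=0$, so $\Psi_T=\Omega(T)$.

Conversely, suppose $\Psi_T>cT$ for all large $T$. Then there are tuples with $g_i(x_i)\ge c$ and $D_i\le1/(cT)$ for all $i$. By compactness they have a limit point. Its environments have identical signal laws and no common optimal expert.

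**Part 3.** In the four-expert game, fix a rational $r\ge1$. Let the two edge probabilities be
$$\frac12+\frac{y+\theta}8\qquad\text{and}\qquad\frac14+\frac{\theta^r}2,\qquad\theta\in[0,1].$$
If $\theta$ is known, the first bit gives a uniformly bounded, unbiased estimate of $y_t$ in every round. Exponential weights on experts 1 and 2 then has regret $O(\sqrt T)$.

In an environment $(\theta,u)$ the two bits are independent, with means in $[1/4,3/4]$. For every expert, $D$ is therefore within constant factors of
$$(u+\theta-u'-\theta')^2+(\theta^r-\theta'^r)^2.$$
For the lower bound, take the environments $(0,\delta)$ and $(2\delta,-\delta)$ with $2\delta=T^{-1/(2r)}$. Their distance is $O(1/T)$, and every expert has gap at least $\delta$ in one of them. Hence $\Psi_T=\Omega(T^{1-1/(2r)})$.

For the upper bound, a tuple with positive value in (1) has $u_1<0<u_2$. Put $\delta=u_2-u_1\le2$. If $|\theta_1-\theta_2|\le\delta/2$, the first square is at least $\delta^2/4$. Otherwise, the second is at least $(\delta/2)^{2r}$. In both cases $D_1=\Omega(\delta^{2r})$, while $g_1(x_1)\le\delta$. Therefore
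$$\Psi_T=O\Big(\sup_{\delta>0}\frac{\delta}{\delta^{2r}+1/T}\Big)=O\big(T^{1-1/(2r)}\big).$$
This gives every rational exponent in $[1/2,1)$. Deleting the edges to expert 4 makes the two lower-bound environments indistinguishable for every $\delta$, which gives $\beta=1$. ∎
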